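\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\fD}{\mathfrak{D}}

\begin{document}

\title{The Augmented Lagrangian Method for Total Generalized Variation without Strict Complementarity:\\ Noise Doubles the Order of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun proved a local linear rate for the augmented Lagrangian method applied to total generalized variation (TGV), provided that the problem is strongly convex and has a strictly complementary solution. We analyze the same method without either hypothesis. Our main tool is a new error bound. For almost every datum, the error of the fitted image is at most a constant times the dual residual. Under independent noise this constant has a weak $L^1$ tail, uniformly in the clean data and the forward operator. It follows that, with high probability, the fitted image has error $O(1/t_k)$ from the first iteration on, where $t_k$ is the sum of the step sizes. The corresponding bound for arbitrary data is $O(1/\sqrt{t_k})$. Neither exponent can be increased independently of the grid, even for denoising. In particular, we construct open sets of images on which the dual problem is degenerate to arbitrarily high order. Sun's linear rate is recovered under a condition that is necessary and sufficient for metric subregularity.
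\end{abstract}

\paragraph{Key words.} Augmented Lagrangian method, total generalized variation, error bound, metric subregularity, semialgebraic function

\paragraph{AMS subject classifications.} 65K10, 49J52, 90C25, 90C31

\section{Introduction}

Total generalized variation (TGV) \cite{BKP} regularizes an image $u$ by comparing its gradient with an auxiliary vector field $w$, whose symmetrized derivative is penalized in turn. It preserves edges and reproduces smooth ramps. After discretization, TGV restoration is a least squares problem with a sum of Euclidean norms, and its dual is a quadratic problem over a product of balls.

The augmented Lagrangian method (ALM) is the proximal point method for this dual problem \cite{Roc}. Sun \cite{Sun} developed an ALM for TGV with a semismooth Newton solver for the subproblems. He assumes a strongly convex data term and adds $\frac a2\|w\|^2$ with $a>0$. Under a strict complementarity assumption, he shows that the dual subdifferential is metrically subregular, and that the multipliers converge at a local linear rate \cite[Theorems 2 and 3]{Sun}. Linear rates for conic programs rest on the same kind of hypothesis, or directly on quadratic growth; see \cite{CST,LDZ} for ALM and \cite{DLY} for splitting methods.

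Much less is available when strict complementarity fails. Let $t_k$ be the sum of the step sizes. The classical estimates \cite{Gul} give a primal error $O(t_k^{-1/2})$. H\"older error bounds for convex quadratic inequalities \cite{WP,BL}, recently extended in \cite{YLP}, can be combined with the analysis in \cite{LM}. However, the gain they guarantee over the exponent $1/2$ is exponentially small in the number of pixels. One may hope that noise in the data restores strict complementarity, since this property is generic in semialgebraic optimization \cite{DIL}. That theorem perturbs the objective in all variables. Noise acts on $u$ alone and not on $w$, and we shall see that for TGV this is not enough.

In this paper, we keep the algorithm of \cite{Sun}, drop strict complementarity, and allow any forward operator $K$ and any $a\ge0$. The original TGV model is thus included. There are three contributions. First, we prove an error bound for the fitted image $Ku$ that holds for almost every datum, with a uniform tail estimate for its modulus (Theorem \ref{thm:eb}). For Gaussian noise of standard deviation $s$ and exactly solved subproblems, it gives
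\begin{equation}\label{eq:intro}
\|K(u^{k+1}-\bar u)\|\le \frac{C(\alpha_0^2+\alpha_1^2)}{s\,\varepsilon\, t_k}\quad\text{for all }k\ge0,\quad\text{with probability at least }1-\varepsilon .
\end{equation}
Here $\bar u$ is the exact restoration of the noisy datum, $\alpha_0,\alpha_1$ are the TGV weights, and $C$ depends only on the dimensions. Second, we obtain a convergence theorem for all data (Theorem \ref{thm:main}). It contains \eqref{eq:intro} and the linear rate of \cite{Sun}, and it gives the exact worst-case rate of the multipliers whenever metric subregularity fails. Third, we show that the exponents $1/2$ for all data and $1$ for almost all data are optimal for denoising (Proposition \ref{prop:worst} and Theorem \ref{thm:open}). Hence no linear rate holds for almost all data in general.

Two ingredients have close predecessors. A local and qualitative form of Theorem \ref{thm:eb} can be derived by applying to a value function the projection formula of Bianchi, Hachem and Schechtman \cite{BHS}, which is based on Verdier's stratifications \cite{Ver}. We use a direct argument on lines, which yields the global bound and its tail. The growth exponents $2^{d+1}$ in section \ref{sec:conv} follow the ideas of Wang and Pang \cite{WP} and of Bartelt and Li \cite{BL}, who identified the exact order of error bounds for elliptic quadratic inequalities. We prove the version we need, but do not claim this mechanism as new.

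Section \ref{sec:alm} fixes the notation and collects basic estimates for ALM. Section \ref{sec:eb} proves the error bound, and section \ref{sec:conv} the convergence theorem. The examples are in section \ref{sec:ex}. Section \ref{sec:end} discusses what remains open.

\section{TGV and augmented Lagrangian method}\label{sec:alm}

We use the discretization of \cite{Sun}. Let $\Omega=\{1,\dots,N\}\times\{1,\dots,M\}$ with $N,M\ge2$. The pixel $(i,j)$ lies in column $i$ and row $j$. Let $U,V,W$ be the spaces of functions on $\Omega$ with values in $\R,\R^2,\R^3$. On $\R^3$ we use the inner product $\mu^1\tilde\mu^1+\mu^2\tilde\mu^2+2\mu^3\tilde\mu^3$. Pointwise norms are denoted by $|\cdot|$ and $\ell^2$ norms by $\|\cdot\|$. The forward differences $\partial_x$ and $\partial_y$ vanish on the last column and the last row, respectively, and
\begin{equation}\label{eq:ops}
\begin{aligned}
\nabla u&=(\partial_xu,\partial_yu), & \mE w&=\big(\partial_xw^1,\ \partial_yw^2,\ \tfrac12(\partial_yw^1+\partial_xw^2)\big),\\
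\nabla^*\lambda&=\partial_x^*\lambda^1+\partial_y^*\lambda^2, & \mE^*\mu&=(\partial_x^*\mu^1+\partial_y^*\mu^3,\ \partial_x^*\mu^3+\partial_y^*\mu^2).
\end{aligned}
\end{equation}
Here $(\partial_x^*g)_{i,j}=g_{i-1,j}-g_{i,j}$, with $g_{0,j}$ and $g_{N,j}$ read as zero, and likewise for $\partial_y^*$.

Given a linear map $K:U\to\R^q$, a datum $f\in\R^q$, and parameters $\nu,a\ge0$ and $\alpha_0,\alpha_1>0$, we consider
\begin{equation}\label{eq:P}
\min_{u\in U,\,w\in V}\ \tfrac12\|Ku-f\|^2+\tfrac\nu2\|\nabla u\|^2+\tfrac a2\|w\|^2+\alpha_1\sum_\Omega|\nabla u-w|+\alpha_0\sum_\Omega|\mE w|. \tag{P}
\end{equation}
Write $x=(u,w)$, $\xi=(\lambda,\mu)\in V\times W$, and
\[
Ax=(K^*Ku+\nu\nabla^*\nabla u,\ aw),\quad Bx=(\nabla u-w,\ \mE w),\quad b=(K^*f,0)\in\ran A .
\]
Put $\|x\|_A^2=\langle Ax,x\rangle$. In \cite{Sun} the operator $A$ is positive definite. We do not assume this.

An element $\xi\in V\times W$ has $2NM$ \emph{blocks} $\xi_n$: one $\lambda$-block and one $\mu$-block per pixel. Their radii are $r_n=\alpha_1$ and $r_n=\alpha_0$, respectively. A block with $|\xi_n|=r_n$ is \emph{saturated}. Let
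\[
\mC=\{\xi:|\xi_n|\le r_n\ \text{for all }n\},\qquad L=\max_{\xi\in\mC}\|\xi\|=\sqrt{NM(\alpha_0^2+\alpha_1^2)}.
\]
The support function $\mathcal R(h)=\sum_nr_n|h_n|$ of $\mC$ is $L$-Lipschitz. For $z\in V\times W$ define
\begin{equation}\label{eq:V}
\mV(f,z)=\min_x\ \tfrac12\|x\|_A^2-\langle b,x\rangle+\tfrac12\|f\|^2+\mathcal R(Bx+z).
\end{equation}
For $z=0$ this is \eqref{eq:P}. The minimum is attained, because the objective is a coercive function of $(Ku,\sqrt\nu\nabla u,\sqrt aw,Bx)$, which ranges over a subspace. A point $x$ is a minimizer if and only if there is $\xi$ with
\begin{equation}\label{eq:kkt}
Ax+B^*\xi=b,\qquad \xi\in\mC,\qquad Bx+z\in\mathcal N_\mC(\xi).
\end{equation}
The last condition says that $B_nx+z_n$ is a nonnegative multiple of $\xi_n$, and that it vanishes if $\xi_n$ is not saturated.

The dual problem is to minimize the closed convex function $\fD$ defined as follows. If $\xi\in\mC$ and $Ax+B^*\xi=b$ for some $x$, then $\fD(\xi)=\frac12\|x\|_A^2-\frac12\|f\|^2$. Otherwise $\fD(\xi)=+\infty$. For two such pairs $(x,\xi)$ and $(x',\xi')$ we have
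\begin{equation}\label{eq:id}
\fD(\xi')-\fD(\xi)=\tfrac12\|x'-x\|_A^2+\langle Bx,\xi-\xi'\rangle .
\end{equation}
Thus \eqref{eq:kkt} implies $z\in\partial\fD(\xi)$, and we call $z$ the \emph{dual residual}. If $(\bar x,\bar\xi)$ solves \eqref{eq:kkt} with $z=0$, then \eqref{eq:id} shows that the dual solution set is $\mX=\mC\cap(\bar\xi+\ker B^*)$. It also shows that any primal solution and any dual solution together satisfy \eqref{eq:kkt} with $z=0$. We put $G=\fD-\min\fD$.

After the splitting variables are eliminated, the ALM of \cite{Sun} reads
\begin{equation}\label{eq:alm}
x^{k+1}\approx\operatorname*{arg\,min}_x\Phi_k(x),\qquad \xi^{k+1}=\mathcal P_\mC(\xi^k+\sigma_kBx^{k+1}).
\end{equation}
Here $\mathcal P_\mC$ is the projection onto $\mC$, the step sizes $\sigma_k>0$ are nondecreasing, and
\[
\Phi_k(x)=\tfrac12\|x\|_A^2-\langle b,x\rangle+\psi_k(Bx),\qquad \psi_k(h)=\max_{\xi\in\mC}\Big\{\langle\xi,h\rangle-\frac{\|\xi-\xi^k\|^2}{2\sigma_k}\Big\}.
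\]
The subproblems may be solved by any method that meets the criterion used in \cite{Roc,Sun},
\begin{equation}\label{eq:B1}
\Phi_k(x^{k+1})-\min\Phi_k\le\frac{\delta_k^2}{2\sigma_k}\|\xi^{k+1}-\xi^k\|^2,\qquad\sum_k\delta_k<\infty. \tag{B1}
\end{equation}
We assume $\xi^0\in\mC$ and $0\le\delta_k\le1/3$. Both hold after finitely many iterations are discarded. Set
\[
\eta_k=\frac{\delta_k}{1-\delta_k}\le\frac12,\qquad \Pi=\prod_k(1+\eta_k),\qquad t_k=\sum_{j=0}^k\sigma_j,\qquad\rho_k=\dist(\xi^k,\mX).
\]
Let $(\hat x^{k+1},\hat\xi^{k+1})$ be the result of an exact step from $\xi^k$. It exists by the same coercivity argument as above. Put
\[
z^k=(\xi^k-\hat\xi^{k+1})/\sigma_k,\qquad e_k=G(\hat\xi^{k+1})+\tfrac{\sigma_k}2\|z^k\|^2 .
\]
The following estimates are of a standard type \cite{Roc,Gul}.

\begin{lemma}\label{lem:basic}
The triple $(\hat x^{k+1},\hat\xi^{k+1},z^k)$ satisfies \eqref{eq:kkt}, and $\xi^k$ converges to a point of $\mX$. For $0\le l\le k$ and any solution $\bar x$ of \eqref{eq:P},
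\begin{gather}
\sigma_k\|x^{k+1}-\hat x^{k+1}\|_A^2+\|\xi^{k+1}-\hat\xi^{k+1}\|^2\le\eta_k^2\sigma_k^2\|z^k\|^2,\label{eq:b1}\\
e_{k+1}\le e_k-\tfrac38\sigma_k\|z^k\|^2,\qquad e_k\le\rho_k\|z^k\|,\qquad \sigma_k\|z^k\|\le\sqrt{2\sigma_ke_k}\le\rho_k,\label{eq:b2}\\
\|z^k\|^2\sum_{j=l}^k\sigma_j\le\tfrac83\Pi^2e_l,\qquad \|x^{k+1}-\bar x\|_A\le\tfrac32\sqrt{2e_k},\label{eq:b3}\\
\|z^k\|\le12\Pi L/t_k,\qquad \|x^{k+1}-\bar x\|_A\le8L/\sqrt{t_k}.\label{eq:b4}
\end{gather}
\end{lemma}

\begin{proof}
We have $\nabla\psi_k(h)=\mathcal P_\mC(\xi^k+\sigma_kh)$, so $\nabla\Phi_k(\hat x^{k+1})=0$ gives \eqref{eq:kkt}. Since $\psi_k$ is convex with a $\sigma_k$-Lipschitz gradient, the left side of \eqref{eq:b1} is at most $2\sigma_k(\Phi_k(x^{k+1})-\min\Phi_k)\le\delta_k^2\|\xi^{k+1}-\xi^k\|^2$. The triangle inequality then gives $(1-\delta_k)\|\xi^{k+1}-\xi^k\|\le\sigma_k\|z^k\|$, and \eqref{eq:b1} follows.

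Since $z^k\in\partial\fD(\hat\xi^{k+1})$, we have $e_k=\min_\xi\{G(\xi)+\|\xi-\xi^k\|^2/(2\sigma_k)\}$. This Moreau envelope is convex in $\xi^k$, has gradient $z^k$, and vanishes on $\mX$. This gives the second part of \eqref{eq:b2}. The third part follows by testing with $\xi\in\mX$. Testing $e_{k+1}$ with $\hat\xi^{k+1}$ gives $e_{k+1}\le G(\hat\xi^{k+1})+\frac18\sigma_k\|z^k\|^2$, which is the first part.

The gradient of the envelope with parameter $\sigma_{k+1}$ is $\sigma_{k+1}^{-1}$-Lipschitz. At $\hat\xi^{k+1}$ its norm does not exceed that of the subgradient $z^k$. Hence $\|z^{k+1}\|\le(1+\eta_k)\|z^k\|$, and summing the first part of \eqref{eq:b2} gives the first part of \eqref{eq:b3}. The second part follows from \eqref{eq:b1} and $\frac12\|\hat x^{k+1}-\bar x\|_A^2\le G(\hat\xi^{k+1})$.

Since $\rho_k\le2L$, \eqref{eq:b2} yields $\sigma_ke_k\le2L^2$, and $1/e_{k+1}\ge1/e_k+3\sigma_k/(32L^2)$ as long as $e_{k+1}>0$. Thus $t_ke_k\le13L^2$. Apply \eqref{eq:b3} with the first $l$ such that $t_l\ge t_k/2$. Then $\sum_{j=l}^k\sigma_j\ge t_k/2$ and $e_l\le26L^2/t_k$, and we obtain \eqref{eq:b4}.

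Finally, $\|\xi^{k+1}-\xi\|\le(1+\eta_k)\|\xi^k-\xi\|$ for every $\xi\in\mX$. All cluster points lie in $\mX$, because $G(\hat\xi^{k+1})\to0$ and $\|\xi^{k+1}-\hat\xi^{k+1}\|\le2L\eta_k\to0$. So $\xi^k$ converges.
\end{proof}

\section{Error bound for noisy data}\label{sec:eb}

By \eqref{eq:b4}, the dual residual is always $O(1/t_k)$. The primal estimate loses a square root. In this section we show that, for almost all data, the fitted image does not suffer this loss.

\begin{lemma}\label{lem:V}
All minimizers in \eqref{eq:V} have the same value $y(f,z):=Ku$. The function $\mV$ is $L$-Lipschitz in $z$. It is differentiable in $f$, with $\nabla_f\mV(f,z)=f-y(f,z)$.
\end{lemma}

\begin{proof}
The Lipschitz bound is inherited from $\mathcal R$. The function $\mV(\cdot,z)$ is finite and convex. For any minimizer and any $g\in\R^q$,
\[
\mV(f+g,z)\le\mV(f,z)+\langle f-Ku,g\rangle+\tfrac12\|g\|^2 .
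\]
Hence $f-Ku$ is its only subgradient at $f$.
\end{proof}

\begin{definition}[Image modulus]
For fixed $K,\nu,a,\alpha_0,\alpha_1$, let
\begin{equation}\label{eq:kappa}
\kappa(f)=\sup_{z\ne0}\frac{\|y(f,z)-y(f,0)\|}{\|z\|}\in[0,\infty].
\end{equation}
\end{definition}

If $\kappa(f)<\infty$, every solution of \eqref{eq:kkt} satisfies $\|K(u-\bar u)\|\le\kappa(f)\|z\|$.

The idea for estimating $\kappa$ is as follows. The function $\mV(\cdot,0)-\mV(\cdot,z)$ is bounded by $L\|z\|$, and its gradient is the numerator in \eqref{eq:kappa}. A semialgebraic function cannot oscillate often, so this gradient is $O(\|z\|)$ at most points. The difficulty is that the worst $z$ depends on $f$. We handle it by estimating logarithmic derivatives.

We use the following standard facts \cite[Chapters 2, 3, 6 and 7]{vdD}.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula in semialgebraic sets is semialgebraic.
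\item[(S2)] A set-valued map with semialgebraic graph has a semialgebraic selection on its domain.
\item[(S3)] A semialgebraic function of one variable is $C^1$ near all but finitely many points of its domain. The fibres of a semialgebraic set have a uniformly bounded number of connected components.
\item[(S4)] Each fibre with empty interior of a semialgebraic set lies in the zero set of a nonzero polynomial. Its degree is bounded independently of the fibre.
\end{itemize}
For (S4), multiply those defining polynomials that do not vanish identically for the given parameter. The next lemma is in the spirit of the derivative bounds used for Lipschitz stratifications \cite{Par}. We give an elementary proof.

\begin{lemma}\label{lem:log}
Let $(\theta,\tau)\mapsto\phi_\theta(\tau)$ be a real semialgebraic function on a subset of $\R^r\times\R$. There is a constant $C$ such that, for all $\theta$ and all $\beta>0$, the set
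\[
\{\tau:\ \phi_\theta'(\tau)\text{ exists and }|\phi_\theta'(\tau)|>\beta|\phi_\theta(\tau)|\}
\]
has Lebesgue measure at most $C/\beta$.
\end{lemma}

\begin{proof}
Write $\phi=\phi_\theta$. Remove from the set the zeros of $\phi$, which are isolated there, and the points near which $\phi$ is not $C^1$. This does not change the measure. By (S1) and (S3), what remains is a union of open intervals, whose number is bounded independently of $\theta$ and $\beta$. It suffices to bound the length $\ell$ of a bounded interval $I$ contained in one of them.

By (S4) applied to the graph, $\sum_{j=0}^Dp_j(\tau)\phi(\tau)^j=0$. Here the polynomials $p_j$ have degree at most $D$, they are not all zero, and $D\ge1$ does not depend on $\theta$. Omit the zero polynomials and put $n=(D+1)^2$. The real parts of the complex roots of the $p_j$ cut $I$ into at most $n$ pieces. Let $I'$ be the middle third of the longest piece, and fix $\tau_0\in I'$. For $\tau\in I'$ and any root $\zeta$ we have $\frac12\le|\tau-\zeta|/|\tau_0-\zeta|\le2$. Therefore
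\[
2^{-D}\le|p_j(\tau)/p_j(\tau_0)|\le2^D .
\]

At any $\tau\in I'$ the terms $p_j(\tau)\phi(\tau)^j$ are nonzero and sum to zero. So the largest in modulus is at most $D$ times the second largest. If $j\ne j'$ are their indices, then
\[
\Big|(j-j')\log|\phi(\tau)|+\log\big|p_j(\tau_0)/p_{j'}(\tau_0)\big|\Big|\le\log D+2D\log2\le3D .
\]
Hence the range of $\log|\phi|$ on $I'$ is covered by $n$ intervals of length $6D$. On the other hand, $\log|\phi|$ has a continuous derivative of modulus greater than $\beta$. Its range therefore has length at least $\beta\ell/(3n)$. Thus $\ell\le18Dn^2/\beta$.
\end{proof}

\begin{theorem}\label{thm:eb}
There is a constant $C_*$, depending only on $N,M,q$, with the following property. Let $K$, $\nu,a\ge0$ and $\alpha_0,\alpha_1>0$ be arbitrary. Let $f$ be a random vector whose coordinates are independent and have densities bounded by $1/s$. Then
\begin{equation}\label{eq:tail}
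\mathbb P\{\kappa(f)>R\}\le\frac{C_*L}{sR}\qquad\text{for all }R>0 .
\end{equation}
Moreover, $\kappa$ is finite outside the zero set of a nonzero polynomial on $\R^q$.
\end{theorem}

\begin{proof}
Fix a coordinate $j$, and define $\kappa_j$ by \eqref{eq:kappa} with $y_j$ in place of $y$. For $f\in\R^q$, let $f_\tau$ be $f$ with its $j$-th coordinate replaced by $\tau$. Collect the parameters in $\theta=(K,\nu,a,\alpha_0,\alpha_1,f,R)$, and put $I_\theta=\{\tau:\kappa_j(f_\tau)>R\}$.

By (S1), $\mV$ and $y$ are semialgebraic jointly in their arguments and the parameters. By (S2) there is a map $z(\tau)=z_\theta(\tau)$, semialgebraic in $(\theta,\tau)$, such that
\[
|y_j(f_\tau,z(\tau))-y_j(f_\tau,0)|>R\|z(\tau)\|\qquad(\tau\in I_\theta).
\]
The function $\phi(\tau)=\mV(f_\tau,z(\tau))-\mV(f_\tau,0)$ is also semialgebraic in $(\theta,\tau)$, and $|\phi|\le L\|z\|$.

At all but finitely many $\tau\in I_\theta$, both $z$ and $\phi$ are differentiable. Replacing $z(\tau+h)$ by $z(\tau)$ in the definition of $\phi(\tau+h)$ changes its value by at most $L\|z(\tau+h)-z(\tau)\|$. Taking difference quotients and using Lemma \ref{lem:V}, we get
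\[
\big|\phi'(\tau)+y_j(f_\tau,z(\tau))-y_j(f_\tau,0)\big|\le L\|z'(\tau)\| .
\]
Consequently $R\|z\|<|\phi'|+L\|z'\|$ at these points. Put $\beta=R/(2L)$. Then either $|\phi'|>\frac R2\|z\|\ge\beta|\phi|$, or $\|z'\|>\beta\|z\|$. In the second case one of the $5NM$ scalar coordinates of $z$ satisfies $|z_l'|>\beta|z_l|$.

Apply Lemma \ref{lem:log} to $\phi$ and to each $z_l$. It shows that $I_\theta$ has measure at most $CL/R$, with $C$ independent of $\theta$. Conditioning on the other coordinates of the random datum gives $\mathbb P\{\kappa_j>R\}\le CL/(sR)$. Since $\kappa\le\sqrt q\max_j\kappa_j$, a union bound proves \eqref{eq:tail}.

The set $\{\kappa=\infty\}$ is semialgebraic. By \eqref{eq:tail} it has Gaussian measure zero, so it has empty interior. Now (S4) gives the last assertion.
\end{proof}

\begin{remark}
The theorem applies to any clean datum with additive Gaussian noise of standard deviation $s$. Its proof uses only that the minimum in \eqref{eq:V} is attained and that $\mathcal R$ is convex, Lipschitz and semialgebraic. It therefore carries over to TGV of higher order and to nuclear norms of the blocks.
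\end{remark}

\section{Convergence of the Augmented Lagrangian Method}\label{sec:conv}

We first describe the growth of $\fD$ for a fixed datum. From now on, unnamed constants $c,C>0$ and the constants in $O(\cdot)$ may depend on the problem, and on the run when a run is considered.

Let $S$ be the set of blocks $n$ such that $B_nx\ne0$ for some solution $x$ of \eqref{eq:P}. Let $J$ be the set of blocks that are saturated at every point of $\mX$. By averaging, we can choose a primal solution $\bar x=(\bar u,\bar w)$ with $B_n\bar x\ne0$ for all $n\in S$, and a point $\bar\xi\in\mX$ with no saturated block outside $J$. We have $S\subset J$. As balls are strictly convex, all dual solutions agree on $J$. Hence
\[
\mX=\mC\cap(\bar\xi+\mT),\qquad\mT=\{v\in\ker B^*:v_J=0\}.
\]
In particular, $\dist(\xi,\mX)=\dist(\xi-\bar\xi,\mT)$ for $\xi$ near $\bar\xi$.

\emph{Strict complementarity} means $S=J$. This is Assumption 1 of \cite{Sun} in the form in which it is used there: the nonzero normal vectors in that assumption are the blocks of the gradient of the smooth part of $\fD$.

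Starting from $J_0=S$, define polyhedral cones $T_\ell$ and index sets $J_\ell$ by
\begin{align*}
T_\ell&=\{v\in\ker B^*:\ v_{J_\ell}=0,\ \langle\bar\xi_n,v_n\rangle\le0\text{ for }n\in J\},\\
J_{\ell+1}&=\{n\in J:\ \langle\bar\xi_n,v_n\rangle=0\text{ for all }v\in T_\ell\}.
\end{align*}
Then $J_\ell\subset J_{\ell+1}$ and $T_\ell\supset T_{\ell+1}\supset\mT$. By adding elements of $T_\ell$ we find
\begin{equation}\label{eq:vl}
v^\ell\in T_\ell\quad\text{with}\quad\langle\bar\xi_n,v^\ell_n\rangle\le-1\quad\text{for all }n\in J\setminus J_{\ell+1}.
\end{equation}
If $J_{\ell+1}=J_\ell\ne J$, then $\bar\xi+\epsilon v^\ell$ is, for small $\epsilon>0$, a dual solution with an unsaturated block in $J$. This is impossible. So $J_\ell$ grows strictly until it equals $J$.

\begin{definition}[Degree of degeneracy]
Let $d$ be the least $\ell$ with $T_\ell=\mT$. Put $p=2^{d+1}$ and, if $d\ge1$, $\gamma=1/(p-2)$.
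\end{definition}

We have $d\le|J\setminus S|$, so strict complementarity implies $d=0$. Note also that $p\gamma=1+2\gamma$.

\begin{lemma}\label{lem:growth}
For all $\xi\in\dom\fD$ and $0\le\ell\le d$,
\[
\dist(\xi-\bar\xi,T_\ell)\le C\,G(\xi)^{2^{-\ell-1}},\qquad\dist(\xi,\mX)^p\le\kappa_0\,G(\xi),
\]
where $\kappa_0>0$ is a constant.
\end{lemma}

\begin{proof}
Let $v=\xi-\bar\xi$. Feasibility gives
\begin{equation}\label{eq:ball}
|v_n|^2\le-2\langle\bar\xi_n,v_n\rangle\qquad(n\in J).
\end{equation}
If $Ax+B^*\xi=b$, then $B^*v=A(\bar x-x)$, and \eqref{eq:id} reads
\begin{equation}\label{eq:G}
G(\xi)=\tfrac12\|x-\bar x\|_A^2-\sum_{n\in S}\frac{|B_n\bar x|}{r_n}\langle\bar\xi_n,v_n\rangle .
\end{equation}
So $\|B^*v\|+\|v_S\|\le CG(\xi)^{1/2}$.

Hoffman's theorem \cite{Hof} bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. It gives $\dist(v,T_\ell)\le C(\|B^*v\|+\|v_{J_\ell}\|)$. For $n\in J_{\ell+1}$, the right side of \eqref{eq:ball} is a linear function of $v$ that vanishes on $T_\ell$. Hence $\|v_{J_{\ell+1}}\|^2\le C\dist(v,T_\ell)$. Since $G$ is bounded on its domain, induction proves the first estimate.

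Let $v'$ be the projection of $v$ onto $T_d=\mT$, and let $\tau=\|v-v'\|$. Choose $\epsilon>0$ with $|\bar\xi_n|\le r_n-\epsilon$ outside $J$. Since $|\bar\xi_n+v_n'|\le r_n+\tau$, convexity of the norm shows that $\bar\xi+\frac\epsilon{\epsilon+\tau}v'\in\mX$. Therefore $\dist(\xi,\mX)\le(1+2L/\epsilon)\tau$, which gives the second estimate.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $d\ge1$. There is $C_1$ such that the following holds for every sufficiently small $v\in T_{d-1}$. With $\tau=\dist(v,\mT)$, there is $\zeta\in\mC$ with
\[
\|\zeta-\bar\xi-v\|\le C_1\tau^2,\qquad G(\zeta)\le C_1\tau^p .
\]
\end{lemma}

\begin{proof}
We first find a vector $v^{-1}$ such that
\[
B^*v^{-1}\in\ran A,\qquad\langle\bar\xi_n,v_n^{-1}\rangle=0\ \ (n\in S),\qquad\langle\bar\xi_n,v_n^{-1}\rangle\le-1\ \ (n\in J\setminus S).
\]
The first condition means $v^{-1}\perp B(\ker A)$. Suppose there is no such vector. Gordan's alternative then gives $x'\in\ker A$ with $B_nx'=0$ outside $J$ and $B_nx'=s_n\bar\xi_n$ on $J$, where the $s_n$ with $n\in J\setminus S$ are nonnegative and not all zero. By \eqref{eq:kkt}, $\bar x+\epsilon x'$ solves \eqref{eq:P} for small $\epsilon>0$. This contradicts the definition of $S$.

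Using also the vectors in \eqref{eq:vl}, put
\[
\Lambda=\Big(1+\sum_{\ell=-1}^{d-2}\|v^\ell\|\Big)^2,\qquad\tau_{d-1}=\tau,\qquad\tau_{\ell-1}=\Lambda\tau_\ell^2,\qquad h=v+\sum_{\ell=-1}^{d-2}\tau_\ell v^\ell .
\]
For small $v$ we have $\tau_{\ell-1}\le\tau_\ell$, $\|h-v\|=O(\tau^2)$ and $\tau_{-1}^2=O(\tau^p)$. Also $|v_n|\le\tau$ for $n\in J$.

Let $n\in J\setminus S$, and let $\ell\le d-1$ be the largest index with $n\notin J_\ell$. Regard $v$ as the term of index $d-1$ in $h$. The terms of index greater than $\ell$ vanish in block $n$, so $|h_n|^2\le\Lambda\tau_\ell^2=\tau_{\ell-1}$. Every term has a nonpositive inner product with $\bar\xi_n$, and the term of index $\ell-1$ gives $\langle\bar\xi_n,h_n\rangle\le-\tau_{\ell-1}$. Thus $|\bar\xi_n+h_n|\le r_n$. The same inequality holds outside $J$, because $h$ is small. For $n\in S$ we have $h_n=\tau_{-1}v_n^{-1}\perp\bar\xi_n$, so $|\bar\xi_n+h_n|=r_n+O(\tau^p)$.

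It follows that $\zeta=(\bar\xi+h)/(1+C\tau^p)$ lies in $\mC$ for a suitable $C$. The vector $B^*(\zeta-\bar\xi)$ belongs to $\ran A$ and has norm $O(\tau^{p/2})$. Moreover, $\langle\bar\xi_n,\zeta_n-\bar\xi_n\rangle=O(\tau^p)$ on $S$. Now \eqref{eq:G} gives $G(\zeta)=O(\tau^p)$.
\end{proof}

Recall that $\partial\fD$ is \emph{metrically subregular} at $\xi^*\in\mX$ for the origin if $\dist(\xi,\mX)\le C\dist(0,\partial\fD(\xi))$ for all $\xi$ near $\xi^*$.

\begin{proposition}\label{prop:sub}
If $d=0$, then $\dist(\xi,\mX)\le\kappa_0\dist(0,\partial\fD(\xi))$ for all $\xi$. If $d\ge1$, then $\partial\fD$ is not metrically subregular at any point of $\mX$.
\end{proposition}

\begin{proof}
For $z\in\partial\fD(\xi)$ we have $G(\xi)\le\|z\|\dist(\xi,\mX)$. So the first claim follows from Lemma \ref{lem:growth}. Now let $d\ge1$. Apply Lemma \ref{lem:repair} to small $v\in T_{d-1}\setminus\mT$, and let $\xi$ be the proximal point of $\zeta$ for $\fD$. Then $\zeta-\xi\in\partial\fD(\xi)$ and $\|\zeta-\xi\|\le\sqrt{2G(\zeta)}=O(\tau^2)$, whereas $\dist(\xi,\mX)=\tau+O(\tau^2)$. So subregularity fails at $\bar\xi$. Moving $\bar\xi$ along a segment, we can take it arbitrarily close to any given point of $\mX$.
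\end{proof}

For the lower bounds we need entire runs that converge slowly.

\begin{lemma}\label{lem:slow}
Let $d\ge1$, $\delta_k\equiv0$ and $\sigma_\infty=\sup_k\sigma_k<\infty$. For all $\xi^0$ in a nonempty relatively open subset of $\mC$, we have $\rho_k\ge ck^{-\gamma}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Write $\rho(\xi)=\dist(\xi,\mX)$ and $C_2=2^pC_1+1$. Let $\mathcal U$ be a small open ball centered at $\bar\xi$. Iterates that start in $\mathcal U$ stay there. Call $\xi\in\mathcal U$ \emph{slow} if there is $\zeta$ with
\[
\|\xi-\zeta\|<\rho(\xi)/10,\qquad G(\zeta)<C_2\,\rho(\xi)^p .
\]
The slow points form an open set. It meets $\mC$, since it contains the points $\zeta$ that Lemma \ref{lem:repair} gives for small $v\in T_{d-1}\setminus\mT$.

If $\mathcal U$ is small enough, then
\begin{equation}\label{eq:crit}
\text{every }\xi\in\mathcal U\setminus\mX\text{ with }G(\xi)\le4^pC_2\,\rho(\xi)^p\text{ is slow.}
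\end{equation}
Indeed, let $v$ be the projection of $\xi-\bar\xi$ onto $T_{d-1}$. Lemma \ref{lem:growth} gives $\|\xi-\bar\xi-v\|=O(\rho(\xi)^2)$. Hence $\dist(v,\mT)\le2\rho(\xi)$, and Lemma \ref{lem:repair} supplies the required $\zeta$.

Suppose now that $\xi^k$ is slow, with associated point $\zeta$, and put $\tau=\rho_k$. Let $l>k$ be the first index with $\rho_l\le\tau/2$. Proximal steps do not increase $G$, and they satisfy
\[
\|\xi^{j+1}-\zeta\|^2+2\sigma_jG(\xi^{j+1})\le\|\xi^j-\zeta\|^2+2\sigma_jG(\zeta).
\]
With $\Sigma_j=\sigma_k+\dots+\sigma_{j-1}$, summation gives
\begin{equation}\label{eq:evi}
\|\xi^j-\zeta\|^2+2\Sigma_jG(\xi^j)\le\tau^2/100+2\Sigma_jC_2\tau^p\qquad(j>k).
\end{equation}
We have $\|\xi^l-\zeta\|\ge\rho(\zeta)-\rho_l\ge2\tau/5$. Therefore \eqref{eq:evi} yields $\Sigma_l\ge3\tau^{2-p}/(40C_2)$ and $G(\xi^l)\le C_2\tau^p$.

As $\mathcal U$ is small, $\Sigma_{l-1}\ge\Sigma_l-\sigma_\infty\ge\Sigma_l/2$. Then \eqref{eq:evi} gives $G(\xi^{l-1})=O(\tau^p)$. Thus $\|\xi^l-\xi^{l-1}\|^2\le2\sigma_\infty G(\xi^{l-1})=O(\tau^4)$, and $\rho_l\ge\tau/4$. These constants do not depend on $k$ or on $\mathcal U$. By \eqref{eq:crit}, $\xi^l$ is slow.

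Starting from a slow $\xi^0$, we obtain indices $0=k_0<k_1<\cdots$ with $\sigma_\infty k_m\ge c\rho_{k_{m-1}}^{2-p}$ for $m\ge1$. For $k_m\le k<k_{m+1}$ this gives $\rho_k>\rho_{k_m}/2\ge\rho_{k_{m-1}}/8\ge ck^{-\gamma}$. The finitely many indices $k<k_1$ affect only the constant.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $K$, $\nu,a\ge0$ and $\alpha_0,\alpha_1>0$ be arbitrary, and apply ALM \eqref{eq:alm} with criterion \eqref{eq:B1} to \eqref{eq:P}. Then $\xi^k$ converges to a dual solution, $\|x^k-\bar x\|_A\to0$, and the following statements hold.
\begin{itemize}
\item[\emph{(i)}] Let $f$ be random as in Theorem \ref{thm:eb}, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, every run satisfies
\begin{equation}\label{eq:main}
\|K(u^{k+1}-\bar u)\|\le\Big(\frac{C_*L}{s\varepsilon}+\eta_k\sqrt{\sigma_k}\Big)\frac{12\Pi L}{t_k}\qquad\text{for all }k\ge0 .
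\end{equation}
\item[\emph{(ii)}] If $d=0$, in particular under strict complementarity, then for all $k\ge0$
\[
\rho_{k+1}\le\Big(\frac{\kappa_0}{\kappa_0+\sigma_k}+\eta_k\Big)\rho_k,\qquad\|x^{k+1}-\bar x\|_A\le\frac{3\rho_k}{2\sqrt{\sigma_k}} .
\]
\item[\emph{(iii)}] If $d\ge1$ and $\sup_k\sigma_k<\infty$, then
\[
\rho_k=O(k^{-\gamma}),\qquad\|x^k-\bar x\|_A=O(k^{-1/2-\gamma}),\qquad\|z^k\|=O(k^{-1-\gamma}).
\]
If also $\kappa(f)<\infty$, which holds for all $f$ outside an algebraic hypersurface, then
\[
\|K(u^k-\bar u)\|=O(k^{-1-\gamma}).
\]
For $\delta_k\equiv0$ and all $\xi^0$ in a nonempty relatively open subset of $\mC$,
\begin{equation}\label{eq:lower}
\rho_k\ge ck^{-\gamma},\qquad G(\xi^k)\ge ck^{-1-2\gamma}\qquad(k\ge1).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Convergence was shown in Lemma \ref{lem:basic}. By the same lemma, $K\hat u^{k+1}=y(f,z^k)$. Since $\|Ku\|\le\|x\|_A$, \eqref{eq:b1} gives
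\begin{equation}\label{eq:link}
\|K(u^{k+1}-\bar u)\|\le\big(\kappa(f)+\eta_k\sqrt{\sigma_k}\big)\|z^k\| .
\end{equation}
Together with \eqref{eq:tail} and \eqref{eq:b4}, this proves (i).

For (ii), let $\pi$ be the projection of $\hat\xi=\hat\xi^{k+1}$ onto $\mX$, and let $\hat\rho=\|\hat\xi-\pi\|$. Lemma \ref{lem:growth} gives $\langle z^k,\hat\xi-\pi\rangle\ge G(\hat\xi)\ge\hat\rho^2/\kappa_0$. Since $\langle\xi-\pi,\hat\xi-\pi\rangle\le0$ for all $\xi\in\mX$,
\[
\rho_k\hat\rho\ge\langle\xi^k-\pi,\hat\xi-\pi\rangle\ge(1+\sigma_k/\kappa_0)\hat\rho^2 .
\]
By \eqref{eq:b1} and \eqref{eq:b2}, $\rho_{k+1}\le\hat\rho+\eta_k\rho_k$. This proves the first estimate. The second follows from \eqref{eq:b2} and \eqref{eq:b3}.

For (iii), Lemma \ref{lem:growth} and the boundedness of $e_k$ and $\sigma_k$ give
\[
\rho_k\le\dist(\hat\xi^{k+1},\mX)+\sigma_k\|z^k\|\le Ce_k^{1/p}.
\]
Then \eqref{eq:b2} yields $e_{k+1}\le e_k-ce_k^{1+\beta}$ with $\beta=1-2/p$. Hence $e_{k+1}^{-\beta}\ge e_k^{-\beta}+c\beta$ as long as $e_{k+1}>0$, and $e_k=O(k^{-1/\beta})=O(k^{-1-2\gamma})$. The upper bounds now follow from \eqref{eq:b3} with $l=\lfloor k/2\rfloor$ and from \eqref{eq:link}. Lemmas \ref{lem:slow} and \ref{lem:growth} give \eqref{eq:lower}.
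\end{proof}

\begin{remark}
For positive definite $A$ and $S=J$, Proposition \ref{prop:sub} and part (ii) give the metric subregularity and the linear rate proved for TGV in \cite{Sun}. By \eqref{eq:lower}, the condition $d=0$ cannot be weakened if the step sizes are bounded and all runs are to converge linearly.
\end{remark}

\begin{remark}
The term $\eta_k\sqrt{\sigma_k}$ in \eqref{eq:main} is bounded if $\delta_k=O(\sigma_k^{-1/2})$. This is automatic for bounded step sizes. For the rule $\sigma_{k+1}=c_0\sigma_k$ used in the computations of \cite{Sun}, \eqref{eq:main} then gives the R-linear factor $1/c_0$, while \eqref{eq:b4} gives $1/\sqrt{c_0}$. An accuracy $\epsilon$ is thus guaranteed with a final step size $O(1/\epsilon)$ instead of $O(1/\epsilon^2)$.
\end{remark}

\section{Examples and Optimality of the Rates}\label{sec:ex}

All examples are denoising problems: $K=I$ and $\nu=0$. We consider exact steps with bounded step sizes, and we call a run \emph{slow} if it satisfies \eqref{eq:lower}.

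In each example we prescribe $\bar x$ with $a\bar w=0$ and a field $\bar\mu$, and we set
\[
\bar\lambda=\mE^*\bar\mu,\qquad\bar f=\bar u+\nabla^*\bar\lambda .
\]
The linear equation in \eqref{eq:kkt} then holds for the datum $\bar f$, and only the two blockwise conditions have to be checked. Let $J'$ be the set of saturated blocks of $\bar\xi$, and let
\[
Y=\{x:B_nx=0\text{ for all }n\notin J'\}.
\]
Every primal solution lies in $Y$. We write $\mathbf 1$ for the constant image.

\begin{lemma}\label{lem:ex}
Suppose that this pair $(\bar x,\bar\xi)$ satisfies \eqref{eq:kkt} with $z=0$.
\begin{itemize}
\item[\emph{(a)}] A family $(v_n)_{n\in J'}$ extends to an element of $\ker B^*$ if and only if $\sum_{n\in J'}\langle v_n,B_nx\rangle=0$ for all $x\in Y$.
\item[\emph{(b)}] Suppose that $\bar u$ is not constant, and that $u\in\operatorname{span}\{\mathbf 1,\bar u\}$ for all $(u,w)\in Y$. Then every $f$ near $\bar f$ has a solution pair $(x,\xi)$ such that $Bx$ is a positive multiple of $B\bar x$, $\xi_{J'}=\bar\xi_{J'}$, and no other block of $\xi$ is saturated.
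\end{itemize}
\end{lemma}

\begin{proof}
The operator $B^*$ maps $\{v:v_{J'}=0\}$ onto $Y^\perp$. This gives (a). For (b), write $f-\bar f=\beta_0\mathbf 1+\beta_1\bar u+g$ with $g\perp\mathbf 1,\bar u$. Then $(g,0)\in Y^\perp$. So $(g,0)=B^*v$ with $v_{J'}=0$ and $\|v\|\le C\|g\|$. Take $x=(1+\beta_1)\bar x+(\beta_0\mathbf 1,0)$ and $\xi=\bar\xi+v$.
\end{proof}

\subsection{The order for arbitrary data}

The first example includes the parameters $a=1$ and $\alpha_0=2\alpha_1$ used in \cite{Sun}.

\begin{proposition}\label{prop:worst}
Let $a\ge0$ and $\alpha_0>\alpha_1$. There is a datum with $d=N-1$. On its slow runs, $\|u^k-\bar u\|$ has exact order $k^{-1/2-\gamma}$, where $\gamma=1/(2^N-2)$.
\end{proposition}

\begin{proof}
Let $\bar x=0$ and $\beta=\alpha_1/\sqrt2$. For $i<N$, put $\bar\mu_{i,1}=(\beta,\beta,0)$ if $i$ is odd and $\bar\mu_{i,1}=(0,-\beta,0)$ if $i$ is even. Let $\bar\mu=0$ elsewhere. Then $|\bar\mu|<\alpha_0$ everywhere, $\bar\lambda_{i,1}=(-1)^i(\beta,\beta)$ for $i<N$, and $|\bar\lambda|\le\beta$ at all other pixels. So \eqref{eq:kkt} holds, and $J'$ consists of these $N-1$ blocks of $\bar\lambda$.

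If $x\in Y$, then $w^1$ is constant along rows and vanishes on the last column. Likewise $w^2$ is constant along columns and vanishes on the last row. Thus $Y$ consists of the pairs $(u,0)$ with $u$ constant outside $\{(i,1):i<N\}$. Since the optimal $u$ is unique, so is $\bar x$, and $S=\emptyset$.

Write $v_i$ for the $\lambda$-block of $v$ at $(i,1)$, and put $v_0=0$. The condition in Lemma \ref{lem:ex}(a) is
\[
v_i^1+v_i^2=v_{i-1}^1\qquad(1\le i<N).
\]
The numbers $v_i^1$ can therefore be chosen freely, and $\langle\bar\lambda_{i,1},v_i\rangle=(-1)^i\beta v_{i-1}^1$. If $\bar\xi+v\in\mX$, then \eqref{eq:ball}, which holds at every saturated block of $\bar\xi$, gives $v_1=0$, then $v_2=0$, and so on. Hence $J=J'$. The same formula shows that $J_\ell$ consists of the first $\ell$ blocks, and that $T_\ell\neq\mT$ for $\ell<N-1$. So $d=N-1$.

On a slow run put $v=\xi^k-\bar\xi$. Then $u^k_{i,1}=v_i^1+v_i^2-v_{i-1}^1$, and \eqref{eq:ball} gives $|v_i|^2\le2\beta(\|u^k\|+|v_{i-1}|)$. Hence $\|v_J\|\le C\|u^k\|^{2/p}$. By the last step in the proof of Lemma \ref{lem:growth} and Theorem \ref{thm:main}(iii),
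\[
ck^{-\gamma}\le\rho_k\le C(\|v_J\|+\|B^*v\|)\le C\|u^k\|^{2/p}+O(k^{-1/2-\gamma}).
\]
Thus $\|u^k\|\ge ck^{-p\gamma/2}=ck^{-1/2-\gamma}$ for large $k$. Theorem \ref{thm:main}(iii) gives the matching upper bound.
\end{proof}

\subsection{Degeneracy on open sets of data}

The next example satisfies the standing assumptions of \cite{Sun}. It shows that metric subregularity can fail with positive probability, and that Theorem \ref{thm:eb} does not extend from $u$ to $w$.

\begin{proposition}\label{prop:corner}
Let $a>0$ and $\alpha_1=\sqrt2\,\alpha_0$. Then $d=1$ on a nonempty open set of data. For almost every datum in this set, slow runs satisfy $\|u^k-\bar u\|=O(k^{-3/2})$, while $\|w^k-\bar w\|$ has exact order $1/k$.
\end{proposition}

\begin{proof}
Let $\bar u$ be the indicator of the pixel $(1,1)$, and let $\bar w=0$. Let $\bar\mu_{1,1}=\frac{\alpha_0}2(1,1,1)$ and $\bar\mu=0$ elsewhere. The nonzero blocks of $\bar\lambda$ are $\bar\lambda_{1,1}=-\alpha_0(1,1)$ and $\bar\lambda_{2,1}=\bar\lambda_{1,2}=\frac{\alpha_0}2(1,1)$. Hence \eqref{eq:kkt} holds. The set $J'$ consists of the two blocks at $(1,1)$, and $S$ consists of the $\lambda$-block there.

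As in the previous proof, $x\in Y$ if and only if $w=0$ and $u$ is constant outside $(1,1)$. So Lemma \ref{lem:ex}(b) applies, and what follows holds for all data near $\bar f$. By Lemma \ref{lem:ex}(a), the $\mu$-blocks at $(1,1)$ of the vectors $v\in\ker B^*$ with $v_S=0$ form the line $\R(1,1,-1)$. This line is orthogonal to $\bar\mu_{1,1}$. Therefore $J=J'$, $d=1$ and $\gamma=1/2$.

For large $k$, the block $\xi^k_S$ is saturated and has the direction of $(Bx^k+z^{k-1})_S$. Thus $\|\xi_S^k-\bar\xi_S\|\le C(\|x^k-\bar x\|+\|z^{k-1}\|)$, and \eqref{eq:ball} is an equality on $S$. Now \eqref{eq:lower} and \eqref{eq:G} give
\[
ck^{-2}\le G(\xi^k)\le C\|x^k-\bar x\|^2+O(k^{-3}).
\]
The assertions follow from Theorem \ref{thm:main}(iii).
\end{proof}

The last example concerns the original TGV model. A change of slope in the image fixes the direction of one $\mu$-block, for all nearby data. Saturation then spreads from this block along an edge, one pixel at a time.

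\begin{theorem}\label{thm:open}
Let $a=0$, $\alpha_0=\sqrt{3/2}\,\alpha_1$, $M=8$ and $N\ge8$. Then $d=N-5$ on a nonempty open set of data. For each datum in this set, slow runs satisfy
\[
\|u^k-\bar u\|\ge ck^{-1-2\gamma},\qquad\gamma=1/(2^{N-4}-2).
\]
Hence, for any $\epsilon>0$, there is a grid on which the rate $\|u^k-\bar u\|=O(k^{-1-\epsilon})$ fails for an open set of data.
\end{theorem}

\begin{proof}
By scaling we may take $\alpha_1=4$ and $\alpha_0^2=24$. Put $m=N-3$.

\emph{Step 1: a solution pair.} Let $\Omega_0$ consist of the pixels with $j\le6$ and $i\le n_j$, where
\[
(n_1,\dots,n_6)=(m+2,\,m+1,\,m,\,m,\,m,\,m-1).
\]
Outside $\Omega_0$ let $\bar u=0$ and $\bar w=0$. On $\Omega_0$ let
\[
\bar w=(-1,-1),\qquad\bar u_{i,j}=\begin{cases}m+4-i-j,& i\ge3\text{ and }j\le3,\\ m+6-i-j,&\text{otherwise.}\end{cases}
\]
Table \ref{tab} defines $\bar\mu$ and lists $\bar\lambda=\mE^*\bar\mu$, computed from \eqref{eq:ops}. The bold and starred entries are saturated. All other entries satisfy $|\bar\mu|^2\le21$ and $|\bar\lambda|^2\le13$, respectively.

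\begin{table}[ht]
\centering\scriptsize
\setlength{\arraycolsep}{3pt}
\[
\begin{array}{c|cccccccc}
\toprule
\bar\mu & i=1&2&3,\dots,m-2&m-1&m&m+1&m+2&m+3\\ \midrule
j=1&(0,0)&(2,0)&(2,2)&(2,2)&(2,2)&(3,2)&\star&(0,0)\\
2&(-2,0)&(2,0)&\mathbf{(0,4)}&\mathbf{(0,4)}&\mathbf{(0,4)}&\star&(2,2)&(0,0)\\
3&(0,0)&\mathbf{(4,0)}&\mathbf{(4,0)}&\mathbf{(4,0)}&\mathbf{(4,0)}&(2,2)&(2,2)&(0,0)\\
4&(0,1)&(0,0)&(0,0)&(0,0)&\mathbf{(4,0)}&(2,2)&(2,2)&(0,0)\\
5&(0,2)&(0,0)&(0,0)&(2,2)&\star&(2,2)&(2,2)&(0,0)\\
6&\mathbf{(0,4)}&\mathbf{(0,4)}&\mathbf{(0,4)}&\star&(2,2)&(2,2)&(2,2)&(0,0)\\
7&(2,2)&(2,2)&(2,2)&(2,2)&(2,2)&(2,2)&(2,2)&(0,0)\\
8&(0,0)&(0,0)&(0,0)&(0,0)&(0,0)&(0,0)&(0,0)&(0,0)\\ \midrule
\bar\lambda & i=1&2&3,\dots,m-2&m-1&m&m+1&m+2&m+3\\ \midrule
j=1&(-2,-2)&\mathbf{(-4,0)}&(-2,-2)&(-2,-2)&(-2,-2)&(-3,-2)&(1-\chi,-\chi)&(\omega,2+\omega)\\
2&(2,-2)&\mathbf{(-4,0)}&(0,-2)^\dagger&(0,-2)&(0,-2)&(-\chi,-2\omega)&(2\omega,2\omega)&(2,2)\\
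3&(0,-2)&\mathbf{(-4,0)}&\mathbf{(0,4)}&\mathbf{(0,4)}&\mathbf{(0,4)}&(2+\omega,\omega)&(0,0)&(2,2)\\
4&(0,-3)&(0,0)&(0,0)&(0,0)&\mathbf{(-4,0)}&(2,0)&(0,0)&(2,2)\\
5&(0,-3)&(0,0)&(0,0)&(-2,-2)&(-2\omega,-\chi)&(\omega,\omega)&(0,0)&(2,2)\\
6&\mathbf{(0,-4)}&\mathbf{(0,-4)}&\mathbf{(0,-4)}&(-\chi,-2\omega)&(2\omega,2\omega)&(0,0)&(0,0)&(2,2)\\
7&(-2,0)&(0,2)&(0,2)&(\omega,\omega)&(0,0)&(0,0)&(0,0)&(2,2)\\
8&(2,0)&(2,2)&(2,2)&(2,2)&(2,2)&(2,2)&(2,2)&(2,2)\\ \bottomrule
\end{array}
\]
\caption{The upper part gives $(\bar\mu^1,\bar\mu^2)$, with $\bar\mu^3=2$; a star means $\bar\mu=\sqrt6\,(1,1,1)$. The lower part gives $\bar\lambda$, with $\omega=\sqrt6-2$ and $\chi=2\sqrt6-2$. The entry marked $\dagger$ is $(2,-2)$ for $i=3$.}
\label{tab}
\end{table}

The nonzero blocks of $\nabla\bar u-\bar w$ are
\begin{itemize}
\item $(-2,0)$ at $(2,j)$ for $j\le3$, and $(-1,0)$ at $(m,4)$;
\item $(0,2)$ on the edge $\Gamma=\{(i,3):3\le i\le m\}$;
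\item $(0,i+1-m)$ at $(i,6)$ for $i\le m-2$.
\end{itemize}
The nonzero blocks of $\mE\bar w$ are $(1,1,1)$ at the four stars, $(1,0,\frac12)$ at $(m,3)$ and $(m,4)$, and $(0,1,\frac12)$ at $(i,6)$ for $i\le m-2$. Each nonzero block of $B\bar x$ is a positive multiple of the corresponding block of $\bar\xi$, and that block is saturated. So \eqref{eq:kkt} holds. The saturated blocks at which $B\bar x$ vanishes are the $\mu$-blocks at
\begin{equation}\label{eq:chain}
(i-1,3)\quad\text{and}\quad(i,2),\qquad3\le i\le m .
\end{equation}

\emph{Step 2: the space $Y$.} We claim that
\begin{equation}\label{eq:Y}
Y=\R(\mathbf 1,0)+\R\bar x+\{(0,w):w=0\text{ outside }\Gamma\}.
\end{equation}
The right side lies in $Y$, because the values of $w$ on $\Gamma$ enter only saturated blocks. Conversely, let $x\in Y$. No block outside $\Omega_0$ is saturated. Following rows to the last column and columns to the last row, we see that $w=0$ and $u$ is constant outside $\Omega_0$.

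Call $\partial_yw^1+\partial_xw^2=0$ the shear equation. Suppose that $\mE w=0$ at $(i,j)$ and that $w=\nabla u$ at $(i,j)$, $(i+1,j)$ and $(i,j+1)$. Then also $\partial_yw^1=\partial_xw^2$ at $(i,j)$, so $w$ takes the same value at these three pixels. We apply this rule at $(i,1)$ for $3\le i\le m+1$. It shows that $w$ has a constant value $w_*$ on the part of $\Omega_0$ with $i\ge3$ and $j\le2$.

Next, $\mE w=0$ at $(1,1),(2,1),(1,2),(2,2),(1,3)$. Hence $w^1=w_*^1$ on the first two rows of $\Omega_0$. The shear equations at $(2,1)$ and $(1,1)$ give $w^2=w_*^2$ on the first row, and then down the first two columns as far as $(1,4)$ and $(2,3)$. The other three shear equations give $w^1=w_*^1$ at $(1,3),(2,3),(1,4)$.

In rows $4$ and $5$ we have $\mE w=0$ for $i<m$. The rule at $(1,4)$ therefore gives $w^1=w_*^1$ on both rows of $\Omega_0$. The shear equations of row $4$ give $w^2=w_*^2$ on row $4$, and hence on rows $5$ and $6$ for $i<m$. The rule at $(m-1,5)$ covers the pixel $(m,5)$. The shear equations of row $5$ then give $w^1=w_*^1$ on row $6$.

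Thus $w=w_*$ on $\Omega_0\setminus\Gamma$. Both forward neighbours of $(m+2,1)$ lie outside $\Omega_0$, so $w_*=(\nabla u)_{m+2,1}$ is a multiple of $(1,1)$. After subtracting a multiple of $\bar x$, we have $w=0$ outside $\Gamma$ and $\nabla u=0$ at every unsaturated $\lambda$-block. These blocks connect the part of $\Omega_0$ with $i\ge3$, $j\le3$ to the exterior through $(m+2,1)$. They connect the rest of $\Omega_0$ to the exterior through $(m,5)$. So $u$ is constant, and \eqref{eq:Y} is proved. In particular, Lemma \ref{lem:ex}(b) applies, and the next step holds for all data near $\bar f$.

\emph{Step 3: the degree.} By \eqref{eq:Y}, any other primal solution differs from the one above by some $(0,w)$ with $w$ supported on $\Gamma$. The direction of the $\lambda$-block at $(i,3)\in\Gamma$ forces $w^1_{i,3}=0$. The direction of the $\mu$-block at $(i,2)$ forces $w^1_{i,3}=w^2_{i,3}$. So the solution is unique, and $J'\setminus S$ is the set \eqref{eq:chain}.

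For $v$ with $v_S=0$, let $g_i$ and $h_i$ be its $\mu$-blocks at $(i-1,3)$ and $(i,2)$. Then $g_{m+1}=0$. By \eqref{eq:Y}, the condition in Lemma \ref{lem:ex}(a) is
\begin{equation}\label{eq:rec}
g_i^1+h_i^3=g_{i+1}^1+g_{i+1}^3,\qquad g_i^3+h_i^2=g_{i+1}^2+g_{i+1}^3\qquad(3\le i\le m).
\end{equation}
The inner products of $g_i$ and $h_i$ with the corresponding blocks of $\bar\mu$ are $4(g_i^1+g_i^3)$ and $4(h_i^2+h_i^3)$. If $g_{i+1}=0$, their sum is zero by \eqref{eq:rec}. So if both are nonpositive, both vanish. For $\bar\xi+v\in\mX$, \eqref{eq:ball} and downward induction now give $g_i=h_i=0$ for all $i$. Hence $J=J'$.

We show by induction that, for $0\le\ell\le m-2$, the set $J_\ell\setminus S$ consists of the blocks \eqref{eq:chain} with $i>m-\ell$. Assume this for some $\ell<m-2$, and put $l=m-\ell\ge3$. By the previous paragraph, the two blocks with $i=l$ belong to $J_{\ell+1}$. Now take
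\[
g_l=(0,-2,0),\quad g_i=(-1,-1,0)\ \ (i<l),\quad h_{l-1}=(0,-2,1),\quad h_i=(0,-1,0)\ \ (i<l-1),
\]
where only indices $i\ge3$ are used, and let all other $g_i,h_i$ be zero. This solves \eqref{eq:rec}. Both inner products vanish for $i\ge l$ and are negative for $i<l$. It therefore extends to an element of $T_\ell\setminus\mT$, which excludes the blocks with $i<l$ from $J_{\ell+1}$. This completes the induction and shows that $d=m-2=N-5$.

\emph{Step 4: the rate.} Let $\bar u$ now denote the solution for the datum at hand. Since $a=0$, we have $G(\xi^k)=\frac12\|u^k\|^2-\frac12\|\bar u\|^2\le C\|u^k-\bar u\|$ for $k\ge1$. The claim follows from \eqref{eq:lower}.
\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

We have analyzed ALM for TGV without strict complementarity or strong convexity. With bounded step sizes, the multipliers converge linearly in all runs exactly when $d=0$. In general, the best grid-independent order for the fitted image is $1/2$ over all data and $1$ over almost all data. The second order holds from the first iteration on, with a tail bound that is uniform in the clean data.

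The results have some limits. The constant $C_*$ is not explicit and may grow quickly with the grid. If $K$ is not injective, the error bound controls only $Ku$. The lower bounds hold for open sets of initial multipliers, and we have not shown that these sets contain $\xi^0=0$. We have not analyzed the inner Newton iteration. Finally, Proposition \ref{prop:corner} and Theorem \ref{thm:open} use particular ratios $\alpha_0/\alpha_1$, and the optimality of the order $1$ is proved only for $a=0$. We do not know whether, for denoising, $d=0$ holds for almost every datum when this ratio is generic as well.

\end{document}
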